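# A Short Proof of the Differential Semantics for Jointree Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Darwiche showed that a jointree for a discrete belief network embeds an arithmetic circuit for the network polynomial, and that jointree propagation evaluates and differentiates this circuit. We give a short, self-contained proof of their result. It rests on one classical identity: summing a cluster's belief down to a separator gives the product of the two messages on that separator. The proof needs no chain rule, no auxiliary differentiation algorithm, and no prior knowledge that propagation is correct. It covers both Shenoy–Shafer and Hugin propagation and allows zero entries. As in the original, the Hugin result assumes nonnegative tables and identifies an outward message with a derivative only where the inward message is nonzero.

## 1 Introduction

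A discrete belief network determines a polynomial whose values and partial derivatives answer many probabilistic queries [2]. Park and Darwiche [9] connected this polynomial to the Shenoy–Shafer [11] and Hugin [5] algorithms. They proved that a rooted jointree describes a circuit for the polynomial, that inward messages are values of circuit nodes, and that outward messages are derivatives with respect to those nodes. For Hugin, the last statement is restricted to nodes of nonzero value.

Their proof takes the correctness of the inward pass as known. It then develops two register methods for differentiating circuits, justifies each by the chain rule, and matches each to a propagation algorithm by induction. Derivatives with respect to inputs are obtained last, by enlarging the jointree.

We prove the same result, Theorems 1–4 of [9], by a shorter route. One use of the distributive law shows that the circuit output can be computed at any cluster. It is then visibly linear in that cluster's tables, so its derivatives with respect to them are just coefficients. An inward message acts on its recipient as one more table, and its coefficient is the definition of the outward message. The same linearity shows that the circuit computes the network polynomial, and the same distributive step handles Hugin. The closest earlier argument is due to Madsen [8], who reads off such coefficients starting from the correctness of propagation.

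Sections 2 and 3 review network polynomials and jointree propagation. Section 4 states the identity and the four theorems. Section 5 compares the argument with earlier ones and credits its ingredients. Appendix A contains the complete proofs, which use no outside result.

## 2 Belief networks as polynomials

All variables have finitely many values. A *table* over a set of variables $\mathbf Y$ assigns a real number to each instantiation $\mathbf y$. To evaluate it at an instantiation of a larger set, we ignore the extra variables. Tables are multiplied and divided entrywise, and $\sum_{\mathbf Y}$ sums out the variables $\mathbf Y$. Two instantiations are *compatible*, written $\mathbf y\sim\mathbf y'$, if they agree on their common variables. The empty set has one instantiation, and an empty product is 1.

A belief network has two tables for each variable $X$ with parents $\mathbf U$. These are a conditional probability table $\theta_{X|\mathbf U}$ with entries $\theta_{x|\mathbf u}$, and an evidence table $\lambda_X$ with entries $\lambda_x$. Treating all entries as independent indeterminates gives the *network polynomial*

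$$
P=\sum_{\mathbf z}\prod_X\lambda_X(\mathbf z)\,\theta_{X|\mathbf U}(\mathbf z),
$$

where $\mathbf z$ ranges over instantiations of all network variables. Evidence $\mathbf e$ is entered by setting $\lambda_x=1$ when $x\sim\mathbf e$ and $\lambda_x=0$ otherwise. The value of $P$ is then $Pr(\mathbf e)$.

## 3 Jointree propagation

A *cluster tree* is a finite tree in which each node $i$, called a cluster, has a set of variables $\mathbf C_i$. It comes with finitely many tables, each assigned to one cluster that contains its variables. We write $\phi_i$ for the product of the tables assigned to $i$, viewed as a table over $\mathbf C_i$. The *separator* of edge $ij$ is $\mathbf S_{ij}=\mathbf C_i\cap\mathbf C_j$. We fix a root $r$, and call a message *inward* if it goes from a child to its parent and *outward* otherwise.

A *jointree* for a belief network is a cluster tree over the network variables with two further properties. Its tables are the $\lambda_X$ and $\theta_{X|\mathbf U}$, and the clusters containing any given variable form a connected subtree.

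Shenoy–Shafer propagation computes, in both directions on every edge, the message

$$
M_{ij}=\sum_{\mathbf C_i\setminus\mathbf S_{ij}}\phi_i\prod_{k\ne j}M_{ki}, \tag{1}
$$

where $k$ ranges over neighbors of $i$. This recursion moves away from $j$, so **$M_{ij}$ involves only the tables on $i$'s side of the edge $ij$.** We define the *belief* of cluster $i$ as

$$
B_i=\phi_i\prod_k M_{ki}.
$$

This is only an abbreviation. We do not assume that $B_i$ is a marginal.

Hugin propagation stores a table $\Phi_i$ at each cluster, initially $\phi_i$, and a table $\Phi_{ij}=\Phi_{ji}$ at each separator, initially 1. To send from $i$ to $j$, it replaces $\Phi_{ij}$ by $\sum_{\mathbf C_i\setminus\mathbf S_{ij}}\Phi_i$. The message $H_{ij}$ is the new separator table divided by the old one, with $0/0=0$, and it is multiplied into $\Phi_j$. In the inward pass, each nonroot cluster sends to its parent after hearing from all its children. The outward pass then starts at the root, and every other cluster sends to its children after hearing from its parent.

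## 4 The circuit embedded in a jointree

We use the circuit of [9], whose definition makes sense for any rooted cluster tree.

**Definition 1** *The embedded circuit has the following nodes.*

- *An input node for each entry of each assigned table.*
- *For each cluster $i$, a multiplication node $\mathbf c$ for each instantiation of $\mathbf C_i$. Its children are the compatible entries of the tables assigned to $i$, and the compatible nodes of the separators between $i$ and its children.*
- *For each cluster $i$ with parent $j$, an addition node $\mathbf s$ for each instantiation of $\mathbf S_{ij}$. Its children are the compatible multiplication nodes of $i$.*
- *An output node $f$, which adds the multiplication nodes of the root.*

We write $\mathrm{val}(v)$ for the value of node $v$, and also use $f$ for the output value. The derivative $\partial f/\partial v$ has its usual meaning: add $t$ to the value of $v$, recompute its ancestors, and differentiate the output at $t=0$. Under evidence $\mathbf e$, these are the quantities written $v(\mathbf e)$ and $\partial f(\mathbf e)/\partial v$ in [9].

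By Definition 1, an addition node $\mathbf s$ between $i$ and its parent $j$ has value

$$
\mathrm{val}(\mathbf s)=\sum_{\mathbf c\sim\mathbf s}\phi_i(\mathbf c)\prod_{k\text{ child of }i}\mathrm{val}(\mathbf s_k),
$$

where $\mathbf s_k$ is the node of separator $ki$ compatible with $\mathbf c$. This is the recursion (1) for inward messages. Hence, for these nodes $\mathbf s$ and for the nodes $\mathbf c$ of any cluster $i$,

$$
\mathrm{val}(\mathbf s)=M_{ij}(\mathbf s),\qquad
\mathrm{val}(\mathbf c)=\Big[\phi_i\prod_{k\text{ child of }i}M_{ki}\Big](\mathbf c). \tag{2}
$$

### 4.1 Computing the output at any cluster

**Lemma 1** *In any rooted cluster tree, for every edge $ij$,*

$$
\sum_{\mathbf C_i\setminus\mathbf S_{ij}}B_i=M_{ij}M_{ji}. \tag{3}
$$

*Consequently, for every cluster $i$,*

$$
f=\sum_{\mathbf C_i}B_i. \tag{4}
$$

The messages into $i$ do not involve the tables assigned to $i$. Equation (4) therefore displays $f$ as a linear function of any one of those tables, with explicit coefficients.

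### 4.2 Differential semantics

The four theorems are numbered as in [9]. Each holds for every choice of root and every assignment of tables to clusters.

**Theorem 1** *The circuit embedded in a jointree for a belief network has output $f=P$.*

The other three theorems hold in any rooted cluster tree, and so in particular for a jointree under any evidence.

**Theorem 2** *Let $i$ be a child of $j$, let $\mathbf s$ be a node of separator $ij$, and let $\mathbf c\sim\mathbf s$ be a node of cluster $i$. The Shenoy–Shafer messages satisfy*

$$
M_{ij}(\mathbf s)=\mathrm{val}(\mathbf s),\qquad
M_{ji}(\mathbf s)=\frac{\partial f}{\partial\mathbf s}=\frac{\partial f}{\partial\mathbf c}.
$$

**Theorem 3** *Let $\psi$ be a table over $\mathbf Y$ assigned to cluster $i$. Then*

$$
\frac{\partial f}{\partial\psi(\mathbf y)}
=\Big[\sum_{\mathbf C_i\setminus\mathbf Y}\ \prod_k M_{ki}\prod_{\psi'\ne\psi}\psi'\Big](\mathbf y),
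$$

*where $\psi'$ ranges over the other tables assigned to $i$.*

Taking $\psi=\lambda_X$ and $\psi=\theta_{X|\mathbf U}$ gives the two formulas of [9] for $\partial f/\partial\lambda_x$ and $\partial f/\partial\theta_{x|\mathbf u}$.

**Theorem 4** *Suppose that all table entries are nonnegative. After Hugin propagation, every cluster $i$ and every separator $ij$ satisfy*

$$
\Phi_i(\mathbf c)=\mathrm{val}(\mathbf c)\,\frac{\partial f}{\partial\mathbf c},\qquad
\Phi_{ij}(\mathbf s)=\mathrm{val}(\mathbf s)\,\frac{\partial f}{\partial\mathbf s}.
$$

*If $i$ is a child of $j$, then $H_{ij}(\mathbf s)=\mathrm{val}(\mathbf s)$, and $H_{ji}(\mathbf s)=\partial f/\partial\mathbf s$ whenever $\mathrm{val}(\mathbf s)\ne0$.*

Nonnegativity is automatic for belief networks, but it cannot be dropped in general. Take a root with no variables and no tables, and give it one child holding the table $(1,-1)$ over a binary variable. Both multiplication nodes of the child have derivative 1, yet Hugin leaves the table $(0,0)$ there.

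## 5 A perspective on earlier proofs

Park and Darwiche reach Theorems 2 and 4 through their Methods A and B for circuit differentiation. Their Theorems 5 and 6 match the registers of these methods to the tables of the two architectures. Our proof needs neither the methods nor those theorems. We also reverse one of their steps. They derive Theorem 3 from Theorem 2 by adding a cluster, which turns a table into a message. We delete a branch, which turns a message into a table. This direction is shorter because Theorem 3 is immediate from (4).

The idea of reading derivatives from one cluster is not ours. For lazy propagation, Madsen [8, Equations (3)–(5)] gives derivatives with respect to parameters, evidence and messages by omitting one factor from a cluster's product. He starts from the fact that this product is the marginal $Pr(\mathbf C_i,\mathbf e)$. Jointree propagation had earlier been used to find the coefficients of sensitivity functions [6], and linearity in each table is noted in [2]. In tensor networks, the counterparts are moving the root of a contraction tree [4] and differentiating by removing a tensor [10]. Eisner [3] presents the chain-rule route for the inside–outside and forward–backward algorithms.

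The remaining ingredients are also classical. Equation (3) and the agreement of the two architectures are textbook material [7, Chapter 10]. Our treatment of $0/0$ is the usual support argument for Hugin. The gluing of compatible instantiations in the proof of Theorem 1 is familiar from acyclic database schemes [1].

Our contribution is to arrange these ingredients so that the two-line Lemma 1 does the work of both the correctness theorem and the theory of circuit differentiation. Reading off coefficients requires only that all beliefs have the same total, and not that they are marginals. Correctness of the circuit then follows from the resulting linearity, by a check on tables with a single nonzero entry. The jointree's connectedness condition is used once, in that check, and nonnegativity is used once, for Hugin.

## A Proofs of Theorems

We prove Theorem 3 before Theorem 2, which is an application of it.

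### Proof of Lemma 1

The factor $M_{ji}$ of $B_i$ is a table over $\mathbf S_{ij}$, so it comes out of the sum in (3), leaving $M_{ij}$. The right side of (3) is symmetric in $i$ and $j$, so adjacent beliefs have the same total. Hence all beliefs have the same total, and at the root this total is $f$ by (2). $\square$

### Proof of Theorem 1

The output depends on the assigned tables only through the products $\phi_i$, and $P=\sum_{\mathbf z}\prod_i\phi_i(\mathbf z)$. We show that these agree for arbitrary tables $\phi_i$ over $\mathbf C_i$. Both are linear in each $\phi_i$ separately, the output by (4). We may therefore assume that each $\phi_i$ is 1 at a single instantiation $\mathbf c_i$ and 0 elsewhere.

Now $\mathbf c_i$ is the only node of cluster $i$ that can be nonzero. Its value is the product of the values $\mathrm{val}(\mathbf c_k)$ over the children $k$ of $i$ if all these $\mathbf c_k$ are compatible with $\mathbf c_i$, and is 0 otherwise. So $f=\mathrm{val}(\mathbf c_r)$ is 1 if $\mathbf c_i\sim\mathbf c_j$ on every edge, and is 0 otherwise.

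The sum $P$ counts the instantiations $\mathbf z$ that extend every $\mathbf c_i$. If some edge is incompatible, there are none. Otherwise there is exactly one: the clusters containing a given variable form a nonempty connected subtree, so they all give it the same value. $\square$

### Proof of Theorem 3

Write $B_i=\psi R$, where $R$ is the product of the other tables assigned to $i$ and the messages into $i$, viewed as a table over $\mathbf C_i$. By (4),

$$
f=\sum_{\mathbf y}\psi(\mathbf y)\Big[\sum_{\mathbf C_i\setminus\mathbf Y}R\Big](\mathbf y).
$$

Since $R$ involves no entry of $\psi$, the derivative with respect to $\psi(\mathbf y)$ is its coefficient. $\square$

### Proof of Theorem 2

The inward statement is (2). For the outward statement, delete $i$ and its descendants, and assign to $j$ an extra table $\sigma$ over $\mathbf S_{ij}$ with entries $\sigma(\mathbf s)=\mathrm{val}(\mathbf s)$. In the circuit, this turns the nodes of separator $ij$ into inputs and discards the nodes below them. Adding $t$ to $\sigma(\mathbf s)$ thus has the same effect on the output as adding $t$ to $\mathbf s$ in the original circuit. The messages $M_{kj}$ with $k\ne i$ are unchanged, so Theorem 3 applied to $\sigma$ gives

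$$
\frac{\partial f}{\partial\mathbf s}
=\Big[\sum_{\mathbf C_j\setminus\mathbf S_{ij}}\phi_j\prod_{k\ne i}M_{kj}\Big](\mathbf s)
=M_{ji}(\mathbf s).
$$

Finally, the addition node $\mathbf s$ is the only parent of $\mathbf c$, so adding $t$ to $\mathbf c$ just adds $t$ to $\mathbf s$. $\square$

### Proof of Theorem 4

The inward pass divides only by 1, so its messages obey (1). By (2), it ends with $H_{ij}=\Phi_{ij}=M_{ij}$ for each child $i$ of $j$, and with $\Phi_i(\mathbf c)=\mathrm{val}(\mathbf c)$ at every cluster. In particular, $\Phi_r=B_r$.

In the outward pass, suppose that $\Phi_j=B_j$ when $j$ sends to its child $i$. By (3), the separator table changes from $M_{ij}$ to $M_{ij}M_{ji}$. So $H_{ji}(\mathbf s)=M_{ji}(\mathbf s)$ unless $\mathrm{val}(\mathbf s)=0$. In that case $H_{ji}(\mathbf s)=0/0=0$, and every node $\mathbf c\sim\mathbf s$ of cluster $i$ has value 0, because these nonnegative values sum to $\mathrm{val}(\mathbf s)$. In either case the update gives

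$$
\Phi_i(\mathbf c)=\mathrm{val}(\mathbf c)\,M_{ji}(\mathbf s)=B_i(\mathbf c).
$$

By induction from the root, these conclusions hold on every edge. Theorem 2 turns them into the stated formulas. At the root, $\Phi_r(\mathbf c)=\mathrm{val}(\mathbf c)$ and $\partial f/\partial\mathbf c=1$, so the cluster formula holds there too. $\square$
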